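\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\omega}
\newcommand{\bigo}{\textup{O}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Proof}{\noindent {\bf Proof.~~}}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title[Resolving Collisions with Multiscale Shifts]{An Exact Noise Threshold for Resolving Collisions with Multiscale Shifts}
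\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiscale sparse Fourier algorithm of \cite{CLW} samples a signal of bandwidth $N$ at time shifts that grow geometrically with ratio $\beta$, and it discards bins in which frequencies collide. We determine when the discarded samples identify those frequencies. For $k$ random tones in Gaussian noise and any transcendental $\beta$, they leave only $o(\log N)$ entropy if and only if $\log\beta\le\Gamma$. Here $\Gamma$ is the least information per dimension that one sample carries along a subtorus of $\T^k$. Under this condition an arbitrarily small proportion of extra samples gives exact recovery in time $\bigo(N^\eta)$, for any $\eta>0$. No nonadaptive choice of shifts does better, so the sample complexity for fixed $k$ is $(1+o(1))\log N/\Gamma$. The entropy threshold also holds for phase-only data, where the usual multiple-access formula fails. With the sample lengths that \cite{CLW} prescribes for isolated tones, and with $\beta=2.5$ changed to $\sqrt{2\pi}$, collisions of up to seven tones are resolved.
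\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Sparse Fourier algorithms find the few significant modes of a signal of bandwidth $N$ from far fewer than $N$ samples. Most of them, including \cite{GGIMS,HIKP,PR}, sort the frequencies into bins and identify those that are alone in their bin. In the multiscale algorithm of Christlieb, Lawlor and Wang \cite{CLW}, which builds on \cite{LWC} and was carried to higher dimensions in \cite{CCW}, the bins are residue classes modulo a prime $p$. Each bin is observed at the time shifts $\eps_j=\beta^j/2N$, and each shift corrects the estimate left by the previous one. A bin holding $k\ge2$ frequencies is rejected by an aliasing test, and its frequencies wait for a new prime and new samples. We ask whether the rejected samples already determine them.

Collisions can be resolved from shifts in arithmetic progression by Prony's method or ESPRIT \cite{Ghazi,PTV}, and superpositions of tones can be learned from random samples \cite{IK,CKPS,CCSW}. These methods choose their own sample points, and they do not give the constant in the sample complexity under noise. That constant is known for general measurement matrices. For fixed $k$, Jin, Kim and Rao \cite{JKR} showed that support recovery takes $(1+o(1))\log N/c$ measurements, where $c$ is the equal-rate capacity of a multiple-access channel, a minimum over subsets of the $k$ coefficients. Scarlett and Cevher \cite{SC} treat nonlinear observations. Both works attain their bounds with matrices of independent random entries.

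Our matrix is deterministic, and all tones use the same linear code $\oo\mapsto(\eps_j\oo \bmod 1)_j$. For random linear and group codes, such structure is known to introduce constraints indexed by subgroups \cite{CF,LFPNG,SK}. Orbits of expanding maps have been studied as codes for a single parameter \cite{CW,Mer}, and Lalley \cite{Lal} showed that homoclinic orbits obstruct their recovery in Gaussian noise.

In this paper we find the exact threshold. Let $\Theta$ be a uniformly random vector of $k$ phases, and let $Y$ be one noisy sample of the corresponding superposition. For every transcendental $\beta$, we show that the multiscale samples resolve a $k$-fold collision precisely when
\[
 \dim G\cdot\log\beta\ \le\ I(\Theta;Y\mid \Theta+G)\qquad\text{for every subtorus } G\subset\T^k .
\]
Coordinate subtori give the familiar multiple-access constraints. The others account for errors in which several frequencies move together. They cannot be omitted if, as in the frequency estimator of \cite{CLW}, only the phases of the samples are used. We give a sub-linear time decoder for complex samples that works up to the threshold, and a matching lower bound for all nonadaptive shifts. The results are asymptotic: $k$ is fixed and $N\to\infty$.

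The role of transcendence resembles its role in the dimension theory of Bernoulli convolutions \cite{Hoc,Var}. One step of our proof, in which disjoint blocks are moved to a common scale and their contributions are added (Lemma~\ref{lem:blocks}), is modeled on the recent proofs of the exact overlaps conjecture \cite{KK,OAI}. We use no theorem from these works. The random phases of Section~\ref{subsec:phases} are the dithering device of coding theory \cite[Ch.~6]{Gal}.

Section~\ref{sec:prelim} sets up the model and defines the threshold, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:multi} contains the main theorem and the algorithm. We evaluate the threshold in Section~\ref{sec:eval} and list some open questions in Section~\ref{sec:conc}.

%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and brief review}

We write $\T=\R/\Z$ and $\ee(t)=e^{2\pi i t}$. Logarithms are natural. Entropy, differential entropy and mutual information are denoted by $H$, $\mathrm h$ and $I$; see \cite{CT} for their standard properties. The total variation distance $\TV$ is the largest difference between the probabilities of an event. We will use the following consequence of Fano's inequality. If two laws on a set of $M$ elements are within $\delta$ in total variation, then
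\begin{equation}\label{eq:cont}
 \text{their entropies differ by at most } \delta\log M+\log2 .
\end{equation}

The algorithm of \cite{CLW} samples $S(t)=\sum_\oo a_\oo\ee(\oo t)$ at the $p$ points $\eps+l/p$, with independent noise of variance $\sigma^2$, and takes a DFT. Entry $h$ of this DFT, divided by $p$, equals
\[
 \sum_{\oo\equiv h\ (\mathrm{mod}\ p)}a_\oo\,\ee(\eps\oo)
\]
plus noise of variance $\sigma^2/p$. Write $\oo=h+p\nu$ and multiply by $\ee(-\eps h)$. The result is a noisy sample, at time $p\eps$, of a signal with frequencies $\nu$ and bandwidth $N/p$. To study one bin we may therefore take $p=1$. The general case follows on replacing $N$ by $N/p$ and $\sigma^2$ by $\sigma^2/p$.

Throughout, $k$ is the number of tones in the bin. For $\beta>1$ the \emph{multiscale shifts} are
\begin{equation}\label{eq:shifts}
 \eps_j=\frac{\beta^j}{2N},\qquad 0\le j<m:=\lceil\log_\beta N\rceil .
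\end{equation}

\subsection{Noise model}

For $a\in\C^k$ and $\theta\in\T^k$ put $F_a(\theta)=\sum_{i=1}^k a_i\ee(\theta_i)$. The sample at shift $\eps$ of the signal with frequency vector $\oo\in\Z^k$ is
\begin{equation}\label{eq:sample}
 Y=\Psi\bigl(F_a(\eps\oo)+\zeta\bigr).
\end{equation}
Here $\zeta$ is a circular complex Gaussian with $\E|\zeta|^2=\sigma^2>0$, drawn independently for each sample. The \emph{detector} $\Psi:\C\to\C$ is any Borel map. The main case is the identity, for which we speak of \emph{complex samples}. The frequency estimator of \cite{CLW} uses only $\Psi=\Arg$, and its aliasing test uses only the modulus.

If two vectors of noiseless values are at Euclidean distance $\Delta$, the corresponding laws of the samples have relative entropy at most $\Delta^2/\sigma^2$. By Pinsker's inequality they are within $\Delta/\sigma$ in total variation.

\subsection{Random signal model}

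The frequencies $\oo_1,\dots,\oo_k$ are independent and uniform in $[-N/2,N/2)\cap\Z$, so they are distinct with probability $1-\bigo(1/N)$. Nothing below changes if the endpoints move by $\bigo(1)$. The moduli $|a_i|>0$ are fixed. The arguments of the $a_i$ are independent and uniform, unless we say that $a$ is fixed. For unit moduli this is the test model of \cite{CLW}. Constants may depend on $k$, $\beta$, $\sigma$, $\Psi$ and the moduli.

\subsection{Information along subtori}

A \emph{subtorus} is a closed connected subgroup $G\subset\T^k$. Let $\Theta$ be uniform on $\T^k$, let $Y=\Psi(F_a(\Theta)+\zeta)$, and set
\[
 I_G=I(\Theta;Y\mid\Theta+G).
\]
This is the information that one sample gives about the phases when their coset modulo $G$ is known. It does not depend on the arguments of the $a_i$. By the capacity formula for the Gaussian channel,
\begin{equation}\label{eq:awgn}
 I_G\le I(\Theta;Y)\le\log\Bigl(1+\sigma^{-2}\sum_i|a_i|^2\Bigr).
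\end{equation}
Define
\begin{equation}\label{eq:gamma}
 \Gamma=\inf_{G\ne0}\frac{I_G}{\dim G},\qquad
 R=\inf_G\bigl\{(k-\dim G)\log\beta+I_G\bigr\}.
\end{equation}
Taking $G=0$ shows that $R\le k\log\beta$. Equality holds exactly when $\log\beta\le\Gamma$.

%%%%%%%%%%%%%%%%%%%%%%
\section{A Lower Bound for Arbitrary Shifts}\label{sec:lower}

Shifts are \emph{nonadaptive} if they are chosen independently of the signal and the noise. If they are random, we condition on them throughout.

\begin{lem}\label{lem:upper}
Let $\mathbf Y$ be the samples at $M$ nonadaptive shifts $t_1,\dots,t_M$. For every subtorus $G$ there is a constant $C_G$ such that
\[
 I(\oo;\mathbf Y\mid a)\le(k-\dim G)\log N+MI_G+C_G .
\]
\end{lem}
\Proof Choose an integer matrix $\pi$ with $k-\dim G$ rows whose kernel in $\T^k$ is $G$. The vector $\pi\oo$ takes $\bigo(N^{k-\dim G})$ values. With $W=(a,\pi\oo)$, it therefore suffices to show that $I(\oo;\mathbf Y\mid W)\le MI_G$.

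Write $a_i=|a_i|\ee(\alpha_i)$ and $\Theta_j=\alpha+t_j\oo$. Each $\Theta_j$ is uniform on $\T^k$. Given the signal, the samples are independent and the law of $Y_j$ depends only on $\Theta_j$. Hence
\[
 I(\oo;\mathbf Y\mid W)\le\sum_jI(\Theta_j;Y_j\mid W)=\sum_j\bigl(I(\Theta_j;Y_j)-I(W;Y_j)\bigr).
\]
Since $W$ determines $\pi\Theta_j$, each term is at most $I(\Theta_j;Y_j)-I(\pi\Theta_j;Y_j)=I_G$.
\eproof

\begin{theo}\label{theo:lower}
Suppose that an estimator, which may be told $a$, recovers the set of frequencies from $M$ nonadaptive shifts with probability tending to one. Then $\liminf M/\log N\ge1/\Gamma$.
\end{theo}
\Proof The set of frequencies leaves at most $k^k$ possibilities for $\oo$. Fano's inequality thus gives $I(\oo;\mathbf Y\mid a)\ge(k-o(1))\log N$. By Lemma~\ref{lem:upper}, $MI_G\ge(\dim G-o(1))\log N$ for each $G$.
\eproof

%%%%%%%%%%%%%%%%%%%%%%
\section{Multiscale Resolution of Collisions}\label{sec:multi}

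We now show that the shifts \eqref{eq:shifts} attain the bound of Lemma~\ref{lem:upper} when $\beta$ is transcendental. Subsection~\ref{subsec:phases} introduces an idealized experiment. Subsection~\ref{subsec:analysis} analyzes it and transfers the result to the actual samples, and Subsection~\ref{subsec:algo} gives the decoder.

\subsection{Estimation with random phases}\label{subsec:phases}

Put $x=\oo/2N$, so that sample $j$ sees the phase vector $\beta^jx$. Suppose $x$ is known to within $\beta^{-s}$. The samples with index near $s$ then see the remaining error, magnified to unit size and added to known phases. For transcendental $\beta$ these known phases are nearly independent and uniform. We first study an experiment in which they are exactly so. It has a symmetry that the actual samples lack: one tone of a sum cannot be demodulated separately, but its known phase can be changed.

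Until Theorem~\ref{theo:rate} we assume that $\Psi$ takes values in a finite set $\mathcal Y$, each on a set of positive Lebesgue measure. Then
\[
 w(y\mid\theta)=\PP\bigl(\Psi(F_a(\theta)+\zeta)=y\bigr)
\]
is smooth and strictly positive on $\T^k$. For $x\in\R^k$, let $\PP_x$ be the law of independent observations $O_j=(D_j,Y_j)$, $j\in\Z$, where $D_j$ is uniform on $\T^k$ and $Y_j$ has conditional law $w(\cdot\mid D_j+\beta^jx)$. There are two symmetries.
\begin{itemize}
\item[(S1)] The map $\tau_u$ that replaces each $D_j$ by $D_j-\beta^ju$ carries $\PP_x$ to $\PP_{x+u}$.
\item[(S2)] The map $(O_j)\mapsto(O_{j+1})$ carries $\PP_x$ to $\PP_{\beta x}$.
\end{itemize}

Let $U\subset\R^k$ be a subspace and let $Z$ be a standard Gaussian vector in $U$. Run the experiment with $x=\sqrt t\,Z$. For $A\subset\Z$ write $O_A=(O_j)_{j\in A}$ and set
\[
 \Phi_A(t)=I(Z;O_A),\qquad v_A(t)=\E\bigl|\E[Z\mid O_A]\bigr|^2 .
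\]
We suppress the dependence on $U$, and the subscript $n$ stands for $A=[0,n)$. Clearly $0\le v_A\le k$ and $v_A$ increases with $A$. By martingale convergence, $v_{[-L,L]}\to v_\Z$ as $L\to\infty$. By (S2), $v_{A+1}(t)=v_A(\beta^2t)$, and so $v_\Z(\beta^2t)=v_\Z(t)$. The quantity we have to bound from below is
\[
 c(U)=\int_1^{\beta^2}v_\Z(t)\,\frac{dt}{2t}.
\]

\subsection{Analysis of the information rate}\label{subsec:analysis}

Our first lemma is a form of de Bruijn's identity.

\begin{lem}\label{lem:debruijn}
Let $q_y$ be finitely many smooth functions on $U$ that sum to one, are bounded away from zero, and have bounded derivatives. Let $X$ be a centered Gaussian in $U$ with covariance $T\cdot\mathrm{Id}$, and let $\PP(Y=y\mid X)=q_y(X)$. For $0<t<T$ write $X=X'+\sqrt t\,Z$, with $X'$ Gaussian and independent of $Z$. Then
\[
 I(X;Y)=\int_0^T\E\bigl|\E[Z\mid Y,X']\bigr|^2\,\frac{dt}{2t}.
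\]
\end{lem}
\Proof Let $P_tq(x)=\E q(x+\sqrt tZ)$ and $\phi(r)=-r\log r$. The function
\[
 t\mapsto H(Y\mid X')=\sum_yP_{T-t}\bigl[\phi(P_tq_y)\bigr](0)
\]
equals $H(Y\mid X)$ at $t=0$ and $H(Y)$ at $t=T$. By the heat equation its derivative is $\frac12\sum_yP_{T-t}\bigl[|\nabla P_tq_y|^2/P_tq_y\bigr](0)$. Gaussian integration by parts gives
\begin{equation}\label{eq:score}
 \frac{\nabla P_tq_y(x')}{P_tq_y(x')}=t^{-1/2}\,\E[Z\mid Y=y,\,X'=x'],
\end{equation}
and the formula follows.
\eproof

For finite $A$, apply the lemma conditionally on the $D_j$, and remove $X'$ by means of $\tau_{-X'}$. This gives
\begin{equation}\label{eq:phi}
 \Phi_A(T)=\int_0^Tv_A(t)\,\frac{dt}{2t}.
\end{equation}
The information $\Phi_n(t)$ is at most the mean relative entropy of $\PP_x$ with respect to $\PP_0$ on $[0,n)$, which is $\bigo(t\sum_{j<n}\beta^{2j})$. So $\Phi_n(\beta^{-2n})=\bigo(1)$. Using $v_n\le v_\Z$ on $[\beta^{-2n},1]$, we obtain
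\begin{equation}\label{eq:phi1}
 \Phi_n(1)\le n\,c(U)+\bigo(1).
\end{equation}

Let $\mathcal F_\ell$ be the $\sigma$-field generated by $O_{[\ell,\infty)}$, and let $\mathcal T=\bigcap_\ell\mathcal F_\ell$. The tail $\mathcal T$ either reveals a linear projection of $x$ exactly or reveals nothing.

\begin{lem}\label{lem:tail}
If $U\ne0$, at least one of the following holds.
\begin{itemize}
\item[(a)] There is a proper subspace $V$ of $U$ with $c(U)=c(V)+(\dim U-\dim V)\log\beta$.
\item[(b)] For each $E\in\mathcal T$, the function $x\mapsto\PP_x(E)$ is constant almost everywhere on $U$.
\end{itemize}
\end{lem}
\Proof Let $\mathcal A$ consist of the functions $g(x)=\E_xf$ on $U$, with $f$ real, bounded and $\mathcal T$-measurable. By Kolmogorov's zero-one law,
\begin{equation}\label{eq:01}
 f=g(x)\quad\PP_x\text{-almost surely, for every }x\in U.
\end{equation}
By (S1) and (S2), $\mathcal A$ is invariant under translations and under dilation by $\beta^{\pm1}$. It is also invariant under convolution with any $\varphi\in C_c(U)$, since $f$ may be replaced by $\int (f\circ\tau_{-u})\,\varphi(u)\,du$.

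Let $\mathcal A_0$ be the set of continuous members of $\mathcal A$, and let $V$ be the closed group of their common periods. If $u\in V$, then $\beta^{-l}\Z u\subset V$ for all $l$, so $\R u\subset V$. Thus $V$ is a subspace. If $V=U$, then every $g*\varphi$ is constant, which gives (b).

Suppose $V\ne U$, and let $V'$ be its orthogonal complement in $U$. Being translation invariant, $\mathcal A_0$ separates the points of $V'$. So does a countable subset that is dense for locally uniform convergence. This subset defines a continuous injection $V'\to\R^{\mathbb N}$, whose inverse is Borel because $V'$ is $\sigma$-compact. By \eqref{eq:01}, the projection of $x$ to $V'$ is almost surely a fixed Borel function of the observations.

Write $Z=Z_1+Z_2$ with $Z_1\in V$ and $Z_2\in V'$. We have shown that observing $O_\Z$ is equivalent to observing $Z_2$ together with $O'=\tau_{-\sqrt tZ_2}O_\Z$. The pair $(Z_1,O')$ is independent of $Z_2$ and is distributed as in the experiment for $V$. Hence the function $v_\Z$ for $U$ exceeds that for $V$ by exactly $\dim V'$. Integration gives (a).
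\eproof

In case (b), a rough prior knowledge of $x$ makes little difference to a long block of observations. Write $\Phi_n(\infty)=\lim_{t\to\infty}\Phi_n(t)$. This is at most $n\log|\mathcal Y|$.

\begin{lem}\label{lem:blocks}
In case \textup{(b)} of Lemma~\ref{lem:tail}, $\Phi_n(\infty)\le n\,c(U)+o(n)$.
\end{lem}
\Proof \emph{Step 1: Fisher information.} For finite $A$ and $u\in U$, let $p^u_{A,t}$ be the density of $O_A$ when $x=u+\sqrt tZ$. By \eqref{eq:score} and (S1), for every $u$,
\[
 J_A(t):=\int\frac{|\nabla_up^u_{A,t}|^2}{p^u_{A,t}}=\frac{v_A(t)}t=2\Phi_A'(t).
\]
Increasing $t$ averages the densities, and $(g,p)\mapsto|g|^2/p$ is convex, so $J_A$ is nonincreasing.

Put $\rho(p,q)=\|\sqrt p-\sqrt q\|_2$. Recall that $\rho^2/2\le\TV\le\rho$. For product laws, $\rho^2$ is subadditive and $1-\rho^2/2$ is multiplicative. We claim that
\begin{align}
 \rho(p^u_{A,1},p^{u'}_{A,1})^2&\le\tfrac14|u-u'|^2J_A(1),\label{eq:lip}\\
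 J_A(2)&\le\E\bigl[|Z|^2\rho(p^Z_{A,1},p^{-Z}_{A,1})^2\bigr].\label{eq:rev}
\end{align}
The first follows by integrating the derivative of $\sqrt{p^u_{A,1}}$ along a segment. For the second, write $p^u=p^u_{A,1}$. Then $p^0_{A,2}=\E p^Z$, and the gradient of $p^u_{A,2}$ at $u=0$ is $\frac12\E[Z(p^Z-p^{-Z})]$. By Cauchy--Schwarz its squared length is at most
\[
 \tfrac14\,\E\Bigl[|Z|^2\bigl(\sqrt{p^Z}-\sqrt{p^{-Z}}\bigr)^2\Bigr]\cdot\E\bigl(\sqrt{p^Z}+\sqrt{p^{-Z}}\bigr)^2 .
\]
The last factor is at most $4p^0_{A,2}$. Dividing by $p^0_{A,2}$ and integrating proves \eqref{eq:rev}.

\emph{Step 2: disjoint blocks.} We show that for every $\eta>0$ there is an $\ell\ge0$ such that
\begin{equation}\label{eq:key}
 \sum_iJ_{A_i}(2)\le\eta\Bigl(1+\sum_iJ_{A_i}(1)\Bigr)
\end{equation}
for every family of pairwise disjoint finite sets $A_i\subset[\ell,\infty)$. It suffices to treat finite families.

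Call a family \emph{light} if $\sum_iJ_{A_i}(1)\le2k$. For a light family let $\mathbb Q^x$ be the product of the laws $p^x_{A_i,1}$. It arises from $\PP_x$ by applying $\tau_{Z_i}$ to the block $A_i$, where the $Z_i$ are independent copies of $Z$. This operation uses only $O_{[\ell,\infty)}$ and does not depend on $x$. By \eqref{eq:lip}, $\TV(\mathbb Q^x,\mathbb Q^{x'})\le\sqrt k\,|x-x'|$.

Fix $u\in U$ and $\delta>0$. Let $\PP^\pm$ be the average of $\PP_x$ over the ball of radius $\delta$ in $U$ centered at $\pm u$. Then
\[
 \TV(\mathbb Q^u,\mathbb Q^{-u})\le2\delta\sqrt k+\TV\bigl(\PP^+|_{\mathcal F_\ell},\,\PP^-|_{\mathcal F_\ell}\bigr).
\]
By (b), $\PP^+$ and $\PP^-$ agree on $\mathcal T$. Reverse martingale convergence, applied to their densities with respect to $(\PP^++\PP^-)/2$, shows that the last term tends to zero as $\ell\to\infty$. Since $\delta$ is arbitrary, $\TV(\mathbb Q^u,\mathbb Q^{-u})\to0$ uniformly over light families in $[\ell,\infty)$. The same is then true of
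\[
 \sum_i\rho(p^u_{A_i,1},p^{-u}_{A_i,1})^2\le-2\log\bigl(1-\TV(\mathbb Q^u,\mathbb Q^{-u})\bigr).
\]
By \eqref{eq:lip} this sum is also at most $2k|u|^2$. Take its supremum over the countably many light families and use dominated convergence in \eqref{eq:rev}. For large $\ell$, every light family in $[\ell,\infty)$ satisfies $\sum_iJ_{A_i}(2)\le\eta$.

Each $J_A(1)$ is at most $k$. So any finite family splits greedily into at most $1+\sum_iJ_{A_i}(1)$ light ones, and \eqref{eq:key} follows.

\emph{Step 3: summing over scales.} The blocks $B_s=[s,s+n)$, $s\ge\ell$, form $n$ families of disjoint sets, according to $s$ modulo $n$. Hence
\begin{equation}\label{eq:sum}
 \sum_{s\ge\ell}J_{B_s}(2)\le\eta\Bigl(n+\sum_{s\ge\ell}J_{B_s}(1)\Bigr).
\end{equation}
By (S2), $J_{B_s}(t)=\beta^{2s}J_n(\beta^{2s}t)$. Since $\Phi_n'=J_n/2$ is nonincreasing,
\begin{align*}
 \Phi_n(\beta^{2s})-\Phi_n(\beta^{2s-2})&\ge\tfrac12(1-\beta^{-2})\,J_{B_s}(1),\\
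 \Phi_n(2\beta^{2s+2})-\Phi_n(2\beta^{2s})&\le(\beta^2-1)\,J_{B_s}(2).
\end{align*}
Summing the first inequality shows that the right side of \eqref{eq:sum} is at most $C\eta n$, where $C$ depends only on $\beta$ and $|\mathcal Y|$. Now sum the second, and use \eqref{eq:phi} with $v_n\le k$ on $[1,2\beta^{2\ell}]$. We find
\[
 \Phi_n(\infty)-\Phi_n(1)\le C(\beta^2-1)\eta n+\tfrac k2\log(2\beta^{2\ell}).
\]
Here $\eta$ is arbitrary and $\ell$ does not depend on $n$. Together with \eqref{eq:phi1}, this proves the lemma.
\eproof

The subspace $U$ need not be rational, and the phases $\beta^jx$ with $x\in U$ may satisfy relations involving many indices $j$. Even so, subtori of a single copy of $\T^k$ control the information.

\begin{lem}\label{lem:subtori}
If $\beta$ is transcendental, then for every $U$ and $n$,
\[
 \Phi_n(\infty)\ge n\bigl(R-(k-\dim U)\log\beta\bigr).
\]
\end{lem}
\Proof Let $K_j$ be the closure of $\{(x,\beta x,\dots,\beta^{j-1}x):x\in U\}$ in $(\T^k)^j$, with $K_0=0$. There are $\dim U$ coordinates onto which $U$ projects bijectively. The powers of $\beta$ are rationally independent, so by Kronecker's theorem $K_n$ projects onto $(\T^{\dim U})^n$. Thus $\dim K_n\ge n\dim U$.

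The kernel of the surjection $K_{j+1}\to K_j$ is a closed subgroup of $\T^k$. Let $G_j$ be its identity component. Then
\begin{equation}\label{eq:dims}
 \sum_{j<n}\dim G_j=\dim K_n\ge n\dim U.
\end{equation}

As $t\to\infty$, the vector $(\beta^j\sqrt tZ)_{j<n}$ converges in law to a uniform point $W=(W_j)_{j<n}$ of $K_n$, as one sees by testing characters. Since $w$ is continuous and $\mathcal Y$ is finite, the entropies converge too. So
\[
 \Phi_n(\infty)=H(Y_0,\dots,Y_{n-1}\mid D)-nH(Y\mid\Theta),
\]
where now $Y_j$ has conditional law $w(\cdot\mid D_j+W_j)$.

Given $W_0,\dots,W_{j-1}$ and the coset $W_j+G_j$, the point $W_j$ is uniform on that coset. Further conditioning on $D$ and $Y_0,\dots,Y_{j-1}$ does not change this, and the coset $D_j+W_j+G_j$ is uniformly distributed. Since conditioning reduces entropy,
\[
 H(Y_j\mid D,Y_0,\dots,Y_{j-1})\ge H(Y\mid\Theta+G_j).
\]
The chain rule gives $\Phi_n(\infty)\ge\sum_{j<n}I_{G_j}$. By definition $I_{G_j}\ge R-(k-\dim G_j)\log\beta$, and \eqref{eq:dims} finishes the proof.
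\eproof

We return to the actual samples and to an arbitrary detector. Let $Q=[-\frac14,\frac14)^k$.

\begin{theo}\label{theo:rate}
Let $\beta>1$ be transcendental.
\begin{itemize}
\item[(i)] Fix $a$. Let $X$ be uniform on $Q$ and $Y_j=\Psi(F_a(\beta^jX)+\zeta_j)$. Then
\[
 \liminf_{n\to\infty}\frac1nI(X;Y_0,\dots,Y_{n-1})\ge R.
\]
\item[(ii)] In the random signal model, the samples $\mathbf Y$ at the multiscale shifts satisfy
\[
 \lim_{N\to\infty}\frac1mI(\oo;\mathbf Y\mid a)=R.
\]
\end{itemize}
\end{theo}
\Proof The upper bound in (ii) is Lemma~\ref{lem:upper}. For the lower bounds we may assume that $\Psi$ takes finitely many values. Indeed, let $Y^{(l)}$ be finite quantizations of $Y$ that increase to its full $\sigma$-field. Replacing $Y$ by $Y^{(l)}$ cannot increase the left sides, and it decreases $I_G$ by
\[
 I(\Theta;Y\mid Y^{(l)},\Theta+G)\le I(\Theta;Y)-I(\Theta;Y^{(l)}).
\]
The right side is independent of $G$, and it tends to zero because $I(\Theta;Y)$ is finite.

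We claim that $c(U)\ge R-(k-\dim U)\log\beta$ for every subspace $U$. For $U=0$ this says $R\le k\log\beta$. In case (a) of Lemma~\ref{lem:tail} it follows by induction on the dimension. In case (b) it follows from Lemmas~\ref{lem:blocks} and~\ref{lem:subtori}. In particular $c(\R^k)\ge R$. From now on $U=\R^k$.

Fix $T>0$. Let $X_T$ be $X$ plus an independent centered Gaussian of covariance $T\cdot\mathrm{Id}$, and let $\mathbf Y'$ be $n$ samples generated from $X_T$. For $t<T$ write $X_T=X+X'+\sqrt tZ$. Lemma~\ref{lem:debruijn}, applied conditionally on $X$, gives
\begin{equation}\label{eq:actual}
 I(X_T;\mathbf Y')\ge I(X_T;\mathbf Y'\mid X)=\int_0^T\E\bigl|\E[Z\mid\mathbf Y',X,X']\bigr|^2\,\frac{dt}{2t}.
\end{equation}
Fix $L$, and let $t=\beta^{-2s}t_0<T$ with $1\le t_0\le\beta^2$ and $L\le s<n-L$. The integrand can only decrease if we keep just the samples of index $s+l$ with $|l|\le L$. Their phase vectors are
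\[
 D^{(s)}_l+\beta^l\sqrt{t_0}\,Z,\qquad\text{where } D^{(s)}_l=\beta^{s+l}(X+X').
\]
Hence the expectation in \eqref{eq:actual} is at least $\E\psi(D^{(s)})$, where $\psi(D)$ is the conditional mean of $|\E[Z\mid O_{[-L,L]}]|^2$ given the phases $D$ in the idealized experiment at $t_0$. The function $\psi$ is continuous on $(\T^k)^{2L+1}$, and its mean is $v_{[-L,L]}(t_0)$.

Let $\nu_l\in\Z^k$, $|l|\le L$, be not all zero. By transcendence $\xi=\sum_l\beta^l\nu_l\ne0$. The corresponding Fourier coefficient of the law of $D^{(s)}$ has modulus at most $\exp(-2\pi^2(T-t)\beta^{2s}|\xi|^2)$. So $D^{(s)}$ becomes equidistributed as $s\to\infty$, and $\E\psi(D^{(s)})\to v_{[-L,L]}(t_0)$. Integrate over $t_0$, average over $s$, and then let $L\to\infty$. This yields
\[
 \liminf_{n\to\infty}\frac1nI(X_T;\mathbf Y')\ge c(\R^k)\ge R.
\]
As $T\to0$, the total variation distance $\delta$ between the laws of $X_T$ and $X$ tends to zero. Replacing $X_T$ by $X$ changes both the entropy of the samples and their conditional entropy by $\bigo(\delta n+1)$; see \eqref{eq:cont}. This proves (i).

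For (ii), fix $a$ and couple $\oo/2N$ with $X$ so that they differ by $\bigo(\beta^{-m})$. The vectors of their first $m-\lceil\sqrt m\rceil$ noiseless values are then at distance $o(1)$. By \eqref{eq:cont} the two mutual informations for these samples differ by $o(m)$. So (i) gives the lower bound for each $a$, and Fatou's lemma gives it on average.
\eproof

\begin{coro}\label{coro:threshold}
For transcendental $\beta$, any $k$ and any detector, $H(\oo\mid\mathbf Y,a)=o(\log N)$ if and only if $\log\beta\le\Gamma$.
\end{coro}
\Proof By Theorem~\ref{theo:rate}, $H(\oo\mid\mathbf Y,a)=(k\log\beta-R+o(1))\,m$.
\eproof

\noindent{\bf Remark.} Some hypothesis on $\beta$ is needed, for the reason identified in \cite{Lal}. Let $\beta=2$ and let $N$ be a power of two. Changing one binary digit of $\oo_1+N/2$ moves the vector of noiseless values by $\bigo(1)$. Each digit therefore has conditional entropy bounded below, even given all the others. Hence $H(\oo\mid\mathbf Y,a)$ is of order $\log N$ for every $\sigma>0$.

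\subsection{Algorithm}\label{subsec:algo}

We now take complex samples with unknown coefficients satisfying $0<\mu\le|a_i|\le\mu'$. The decoder refines a list of candidates from coarse scales to fine ones. It then chooses among them using $\lceil\eta\log N\rceil$ \emph{check samples}, taken at independent uniform shifts in $[0,1]$.

Fix an integer $r\ge2$ and put $B=\lceil N^{1/r}\rceil$. For $1\le s<r$ let $n_s=\lceil sm/r\rceil$. Let $\mathcal D_s$ be a partition of $Q$, obtained by repeated halving, into cubes of side between $\beta^{-n_s}/2m$ and $\beta^{-n_s}/m$. For trial coefficients $b$, the \emph{score} of a cube of $\mathcal D_s$ with center $z$ is
\[
 \sum_{j<n_s}|Y_j-F_b(\beta^jz)|^2 .
\]
Ties are broken in a fixed order. Let $\mathcal B$ be a $1/m$-net of size $\bigo(m^{2k})$ in $\{b\in\C^k:\mu\le|b_i|\le\mu'\}$.

\medskip
\begin{algorithmic}
\FOR{each $b\in\mathcal B$}
 \STATE $\mathcal L\gets\{Q\}$
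 \FOR{$s=1$ to $r-1$}
  \STATE $\mathcal L\gets$ the $B$ lowest-scoring cubes of $\mathcal D_s$ that lie in a member of $\mathcal L$ (all of them, if there are fewer)
 \ENDFOR
 \STATE record $(\oo',b)$ as a candidate for each $\oo'\in\Z^k$ with distinct entries such that $\oo'/2N$ lies in a member of $\mathcal L$
\ENDFOR
\STATE return the candidate with least squared residual on the check samples
\end{algorithmic}
\medskip

\begin{theo}\label{theo:algo}
Let $\beta$ be transcendental with $0<\log\beta\le\Gamma$, and let $\eta>0$. Take $r$ sufficiently large in terms of $k,\mu,\mu',\sigma$ and $\eta$. Then the algorithm uses $\bigo(N^\eta)$ arithmetic operations and returns the exact set of frequencies with probability tending to one. This holds for each fixed $a$, and hence in the random signal model.
\end{theo}
\Proof Each cube splits into at most $N^{k/r+o(1)}$ cubes at the next stage. A cube of $\mathcal D_{r-1}$ contains at most $N^{k/r+o(1)}$ points $\oo'/2N$. So the running time and the number of candidates are at most $N^{(k+1)/r+o(1)}$.

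Fix $b\in\mathcal B$ within $1/m$ of $a$. We first show that $(\oo,b)$ is a candidate with probability $1-o(1)$. Fix a stage $s$, and consider three joint laws for a center $z$ of $\mathcal D_s$ and the first $n_s$ samples $\mathbf Y$:
\begin{enumerate}
\item the actual law, where $z$ is the center of the cube containing $\oo/2N$;
\item the same, with $\oo/2N$ replaced by a uniform point $X$ of $Q$;
\item $z$ is uniform, and the noiseless values are $F_b(\beta^jz)$.
\end{enumerate}
The side of a cube is much larger than $1/N$, so $z$ is asymptotically uniform under (1). Under (1) and (2), the vector of noiseless values is within $\bigo(m^{-1/2})$ of the one in (3). The three laws are therefore within $o(1)$ of each other in total variation.

Under (2) we have $H(z)=kn_s\log\beta+\bigo(\log m)$ and $I(X;\mathbf Y\mid z)=o(1)$. Since $R=k\log\beta$, Theorem~\ref{theo:rate}(i) gives $H(z\mid\mathbf Y)=o(m)$. By Markov's inequality, the posterior probability of the true $z$ is at least $1/B$ with probability $1-o(1)$. Thus some list of $B$ centers, computed from $\mathbf Y$, contains $z$ with probability $1-o(1)$.

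The same list succeeds under (3). Under (3), however, the best list consists of the $B$ centers of lowest score in all of $\mathcal D_s$. So this list succeeds under (3), and hence under (1). With probability $1-o(1)$ this happens at all $r-1$ stages, and then the true cube is never discarded.

Now condition on a signal $S$ with distinct frequencies and on the candidates. For a candidate $(\oo',b')$ put $g(t)=S(t)-F_{b'}(t\oo')$. Up to a term common to all candidates, its mean squared residual is the average of
\[
 |g(t)|^2+2\re\bigl(\overline{g(t)}\,\zeta\bigr)
\]
over the check samples. These variables are independent, have mean $\|g\|_2^2$, and are sub-Gaussian because $|g|\le2k\mu'$. Their average deviates from its mean by more than $\mu^2/3$ with probability at most $2N^{-c_0\eta}$, where $c_0=c_0(k,\mu,\mu',\sigma)>0$.

By Parseval's theorem, $\|g\|_2^2\ge\mu^2$ for every candidate with the wrong set of frequencies, whereas $\|g\|_2^2=o(1)$ for $(\oo,b)$. Choose $r>(k+1)/(\eta\min\{1,c_0\})$. A union bound over the candidates completes the proof.
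\eproof

The number of tones need not be known, provided it is bounded. One pools the candidates for all possible values, and the last part of the proof is unchanged.

\begin{coro}\label{coro:complexity}
For complex samples in the random signal model, the infimum of the constants $C$ such that $C\log N$ nonadaptive shifts allow exact recovery with probability tending to one is $1/\Gamma$.
\end{coro}
\Proof We have $\Gamma>0$ by Lemma~\ref{lem:bessel} below. Apply Theorem~\ref{theo:algo} with transcendental $\beta$ increasing to $e^\Gamma$ and with $\eta\to0$, and compare with Theorem~\ref{theo:lower}.
\eproof

%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation of the threshold}\label{sec:eval}

The infimum defining $\Gamma$ runs over infinitely many subtori when $k\ge2$. For complex samples we bound all of them at once and apply the bound to the parameters of \cite{CLW}. We then turn to phase-only data.

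\subsection{Complex samples}

Let $\gamma=\min_i|a_i|^2/\sigma^2$ be the signal-to-noise ratio of the weakest tone.

\begin{lem}\label{lem:bessel}
For complex samples and a subtorus $G$ of dimension $d\ge1$,
\begin{equation}\label{eq:bessel}
 e^{-I_G}\le\int_0^\infty\min\bigl\{1,(4\gamma u)^{-d/3}\bigr\}\,e^{-u}\,du .
\end{equation}
The right side is less than one and decreases with $d$. It is at most $3(4\gamma)^{-d/3}$ for $d\le2$, and at most $d/(4\gamma(d-3))$ for $d\ge4$.
\end{lem}
\Proof If $X$ and $X'$ are independent copies of a bounded complex random variable, then
\[
 I(X;X+\zeta)\ge-\log\E\exp\bigl(-|X-X'|^2/4\sigma^2\bigr).
\]
This is the standard fact that the cutoff rate is at most the mutual information \cite[\S5.6]{Gal}. Apply it on each coset of $G$ and use Jensen's inequality. With $W$ uniform on $G$ and independent of $\Theta$,
\begin{equation}\label{eq:cutoff}
 e^{-I_G}\le\E\exp\bigl(-|F_a(\Theta+W)-F_a(\Theta)|^2/4\sigma^2\bigr).
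\end{equation}
Let $\xi$ be a circular complex Gaussian with $\E|\xi|^2=\sigma^{-2}$, and put $f_\xi(\theta)=\exp(i\re(\bar\xi F_a(\theta)))$. The right side of \eqref{eq:cutoff} equals
\[
 \E\,f_\xi(\Theta+W)\overline{f_\xi(\Theta)}
 =\E\sum_{\nu\in G^\perp}|\widehat{f_\xi}(\nu)|^2
 =\E\sum_{\nu\in G^\perp}\prod_{i=1}^k\mathrm J_{\nu_i}(|a_i\xi|)^2 .
\]
Here $G^\perp\subset\Z^k$ is the annihilator of $G$ and the $\mathrm J_l$ are Bessel functions.

Choose $d$ coordinates such that $G$ projects onto the corresponding $\T^d$. A vector of $G^\perp$ is then determined by its other $k-d$ entries. Sum over those entries using $\sum_l\mathrm J_l^2=1$. For the $d$ chosen factors use Landau's bound $|\mathrm J_l(y)|\le0.786\,y^{-1/3}$, valid for all integers $l$ and all $y>0$ \cite{Lan}. It implies $\mathrm J_l(y)^2\le\min\{1,(4y^2)^{-1/3}\}$. Since $\sigma^2|\xi|^2$ is exponential with mean one, \eqref{eq:bessel} follows.

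For $d\le2$ use $\int_0^\infty u^{-d/3}e^{-u}\,du<3$. For $d\ge4$ drop the factor $e^{-u}$ and integrate.
\eproof

\begin{prop}\label{prop:asymp}
Take complex samples, and fix $k\ge2$ and the moduli.
\begin{itemize}
\item[(i)] As $\sigma\to\infty$, $\Gamma\sim\gamma$.
\item[(ii)] As $\sigma\to0$, $\Gamma\sim\frac1k\log\gamma$. If $k\ge4$, then $\Gamma=I(\Theta;Y)/k$ for all small $\sigma$.
\end{itemize}
\end{prop}
\Proof (i) The derivative of $I(X;X+\zeta)$ with respect to $\sigma^{-2}$ is the minimum mean squared error of estimating $X$ \cite{GSV}. Over inputs bounded by a fixed constant the information tends to zero uniformly, so by Pinsker's inequality this error tends to the variance of $X$ uniformly. Thus $\sigma^2I_G$ tends, uniformly in $G$, to the mean conditional variance of $F_a(\Theta)$ given $\Theta+G$. This variance is the sum of $|a_i|^2$ over the coordinates that are not identically zero on $G$. There are at least $\dim G$ of them, and the circle of the weakest tone attains the resulting bound.

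(ii) By \eqref{eq:awgn}, $\Gamma\le I(\Theta;Y)/k\le\frac1k\log\gamma+\bigo(1)$. For $d=3$ the integral in \eqref{eq:bessel} is $\bigo(\gamma^{-1}\log\gamma)$. So Lemma~\ref{lem:bessel} gives
\[
 I_G/d\ge\bigl(\min\{1/3,\,1/d\}-o(1)\bigr)\log\gamma
\]
uniformly in $G$. This settles $k\ge3$. If $k\ge4$ and $d<k$, the minimum is at least $1/(k-1)$, so only the full torus matters for small $\sigma$.

Let $k=2$ and $d=1$. Some coordinate $W_i$ is uniform. With everything except $\Theta_i$ fixed, the difference in \eqref{eq:cutoff} runs over a circle of radius $|a_i||\ee(W_i)-1|$. Averaging over it gives $\bigo(\min\{1,\sigma/|\ee(W_i)-1|\})$, and so $e^{-I_G}=\bigo(\sigma\log(1/\sigma))$. For $d=2$ we have $I(\Theta;Y)\ge\mathrm h(F_a(\Theta))-\log(\pi e\sigma^2)$. The differential entropy is finite, because $F_a$ is almost everywhere two-to-one and its Jacobian is a nonzero multiple of a sine.
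\eproof

In heavy noise, then, a collision needs no more shifts to first order than its weakest tone would need alone. For large $\beta$, the multiscale shifts resolve $k\ge2$ tones once $\gamma$ reaches $\beta^{k+o(1)}$.

\subsection{Sample lengths}

The experiments in \cite{CLW} use unit coefficients and $\beta=2.5$. For a signal with $K$ tones in all, they take
\[
 p>\max\bigl\{2K,\ (6\beta(\beta+1)\sigma/\pi)^2\bigr\}.
\]
Within a bin the signal-to-noise ratio is thus $\gamma=p/\sigma^2>279$.

\begin{coro}\label{coro:seven}
For complex samples with $\gamma\ge279$ and $k\le7$, we have $\Gamma>\log2.51$.
\end{coro}
\Proof For $d=1,\dots,7$, Lemma~\ref{lem:bessel} bounds $e^{I_G}$ below by
\[
 3.4,\quad35,\quad35,\quad279,\quad446,\quad558,\quad637,
\]
where for $d=3$ we used the bound for $d=2$. The values of $2.51^d$ are less than $2.6$, $6.4$, $16$, $40$, $100$, $251$ and $628$.
\eproof

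Take $\beta=\sqrt{2\pi}=2.5066\ldots$, which is transcendental. For small $\eta$ and large $N/p$, Theorem~\ref{theo:algo} then uses fewer shifts, check samples included, than one round of \cite{CLW}. It resolves any given bin with at most seven tones with probability tending to one. (If $\gamma$ varies with $N$, add noise to make it exactly $279$.)

A given frequency shares its bin with seven or more others with probability at most $(1+o(1))/(2^7\,7!)$. So as $N/p\to\infty$, a single prime recovers all but an expected fraction $2\cdot10^{-6}$ of the frequencies. For comparison, when $p\approx2K$ is large only about $e^{-1/2}\approx61\%$ of them are isolated. The price is time $\bigo((N/p)^\eta)$ per bin.

The number seven is within one of the best possible at this noise level. For nine unit tones and $\gamma\le280$, \eqref{eq:awgn} gives $e^{9\Gamma}\le2521<2.5^9$. By Theorem~\ref{theo:lower}, no placement of the same number of shifts resolves them.

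\subsection{Phase-only samples}

The multiple-access formula would restrict the infimum in \eqref{eq:gamma} to coordinate subtori. This can be wrong by an unbounded factor.

\begin{prop}\label{prop:phase}
Let $k=2$, $|a_1|=|a_2|=1$ and $\Psi=\Arg$. As $\sigma\to0$, $I_G\to\infty$ for each of the three nonzero coordinate subtori. For $G=\{(u,-u):u\in\T\}$, however, $I_G$ stays bounded, and hence so does $\Gamma$.
\end{prop}
\Proof We may take $a_1=a_2=1$. Without noise, $2\Arg F_a(\theta)\equiv2\pi(\theta_1+\theta_2)$ modulo $2\pi$ almost everywhere, so the sample and $\Theta_2$ determine $\Theta_1$. Mutual information is lower semicontinuous under convergence in law. Hence $I(\Theta_1;Y\mid\Theta_2)=I(\Theta_1;Y,\Theta_2)\to\infty$. The same holds with the indices exchanged, and therefore for $I(\Theta;Y)$.

On a coset of $G=\{(u,-u)\}$, the value of $F_a$ is a known unimodular number times $X=2\cos2\pi u$, with $u$ uniform. So $I_G=I(X;\Arg(X+\zeta))$. This argument is determined by two signs and by $L_1-L_2$, where
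\[
 L_1=\log|\sigma^{-1}\im\zeta|,\qquad L_2=\log|X+\re\zeta| .
\]
Since $L_1$ is independent of $(X,L_2)$,
\[
 I_G\le\log4+\mathrm h(L_1-L_2)-\mathrm h(L_1).
\]
The law of $L_1$ does not depend on $\sigma$, and it has finite variance and finite differential entropy. The density of $X$ lies in $L^{3/2}$, and convolution does not increase this norm. By H\"older's inequality near zero and the second moment elsewhere, $\E L_2^2$ is bounded for $\sigma\le1$. So the variance of $L_1-L_2$ is bounded, and its differential entropy is bounded above.
\eproof

The sum of two equally strong frequencies is easy to read from the phases, but their difference is not. By Theorem~\ref{theo:lower}, separating them from phase data takes at least $c\log N$ nonadaptive shifts, where $c>0$ does not decrease to zero with the noise. For complex samples the constant does tend to zero, by Proposition~\ref{prop:asymp}. The moduli, which \cite{CLW} uses to reject a collision, thus carry information needed to resolve it efficiently.

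%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

We have shown that geometrically spaced shifts with a transcendental ratio extract as much information about $k$ colliding frequencies as any equally many nonadaptive shifts, to first order and for every detector. The limit is given by one constraint for each subtorus. For complex samples it yields the exact constant in the sample complexity, and a sub-linear time algorithm attains it.

Several questions remain. Our proof uses a zero-one law and gives no rate of convergence, so we make no claim about any particular bandwidth. For algebraic ratios such as $5/2$ we have proved only that $\log\beta\le\Gamma$ is necessary. We do not know whether the decoding time can be made polylogarithmic, or whether a non-coordinate subtorus ever determines $\Gamma$ for complex samples.

\end{document}
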